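# What Recurrent Experts Buy: Exact Limits on State Tracking with Token-Indexed Non-Expanding Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep linear recurrence can use context to choose the transition applied to a state, or to choose the vector written into it. We determine what is lost when only the write may use context. We study stacks of any depth and width whose transitions are non-expanding and selected by the current token. Their writes and predictions are bounded continuous functions of normalised linear views of lower states, and hard routers are allowed if they have a margin or are noisy.

Our main theorem gives the optimal long-run log-loss of these stacks on every irreducible finite-state Markov source. It is the entropy of the label given the past tokens and the class of the hidden state in the *fold* of the source, its largest reversible quotient. The theorem allows unbounded states, and softmax attention with bounded queries, keys and values. One layer and a lookup table approach the optimum, so depth does not improve it. On modular arithmetic the optimum is chance, even if transitions may read any fixed window of tokens, although two layers with contextual transitions solve the task exactly.

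A second theorem treats worst-case inputs, for stacks with bounded states and without noise or attention. A regular task can be tracked with a margin exactly when every irreducible representation of its syntactic monoid is non-expanding in some Euclidean norm.

## 1 Introduction

A linear recurrent layer updates its state as $h_t=A_th_{t-1}+b_t$. In a stack, what the lower layers know can enter through the write $b_t$ or through the transition $A_t$. Feedforward blocks, mixtures of experts and memory layers (Lample et al., 2019) can make the write as rich as one likes. Yggdrasil (Santoni, 2026) also looks up the transition, in a bank of recurrent experts addressed by the layer below. Santoni gives two reasons to regard this second kind of lookup as necessary. A single token-indexed layer with non-expanding transitions and finitely many reachable states cannot remember its first symbol. In addition, accuracy on modular arithmetic falls from 0.981 to at most 0.290 when transitions stop depending on context.

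Neither reason settles the matter. The first obstruction disappears at depth two, where the upper layer can write once at $t=1$ and always use the identity transition. The second might be a failure of training. A deep stack has unbounded counters, irrational rotations and nonlinear maps between its layers, and these might together imitate a contextual transition. The usual circuit-complexity arguments do not exclude this, because one token-indexed layer already solves the $\mathsf{NC}^1$-complete word problem of $S_5$.

We show that the imitation is impossible, and we compute the size of the gap. Draw the task as a graph and label each edge with the transition that the network applies on it. Merge vertices until every label acts as a partial injection. The result is the *fold*. On long random inputs, a stack knows at most the recent tokens and its position in the fold, however its writes are computed within the model of Section 3.

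**Contributions.**

1. **An exact long-run loss.** For non-expanding token-indexed stacks on irreducible finite-state sources, we identify the optimal log-loss as a conditional entropy (Theorem 1). We assume neither finite precision, bounded states nor an output margin.
2. **A separation at every depth.** Every fixed stack of this kind tends to chance on modular arithmetic (Corollary 2). This covers the token-routed variant of Yggdrasil for all weights, and its shared-transition variant whenever the routers have a margin or are noisy.
3. **An exact worst-case class.** For noiseless stacks with bounded states and no attention, we characterise the regular tasks tracked with a margin. The criterion can be checked in time polynomial in the size of the syntactic monoid (Theorem 3).

## 2 Background and related work

**Linear recurrences.** Time-invariant state-space layers use one transition for all inputs. Input-switched affine networks use one per token (Foerster et al., 2017). Selective models compute it from the layer below. With contextual non-expanding transitions and enough layers, every finite automaton can be tracked, by the Krohn–Rhodes theorem (Grazzi et al., 2025; Santoni, 2026).

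**State tracking.** Many lower bounds restrict the form of the transition, for example to diagonal matrices or non-negative eigenvalues (Merrill et al., 2024; Sarrof et al., 2024; Grazzi et al., 2025; Shakerinava et al., 2026). Others treat deep stacks whose transitions ignore the input (Sarrof et al., 2024; Lizaire et al., 2026). We allow every non-expanding matrix and restrict the information that selects it. The closest result is Santoni's one-layer, finite-state obstruction.

**Contextual writes.** Shikder et al. (2026) show that, under compactness and invertibility assumptions, the additive input of a single channel can be removed without affecting what it tracks. The Orbit preprint (2027) studies group tracking by token-local triangular recurrences, and observes that linearly coupled stacks have this form. Our lower bounds allow singular transitions and nonlinear coupling. Appendix A credits the mathematical ideas used in the proofs.

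## 3 Token-indexed stacks

### 3.1 Layers and views

Fix a finite token set $\Sigma$ and a map $\alpha$ that assigns an *address* to each token. A *stack addressed by $\alpha$* has finitely many layers. A recurrent layer starts from a fixed vector and updates

$$
h^{(l)}_t=A^{(l)}_{\alpha(x_t)}h^{(l)}_{t-1}+b^{(l)}_t,\qquad \|A^{(l)}_a\|_2\le1 . \tag{1}
$$

The identity map $\alpha$ gives *token-indexed* transitions, and a constant map gives *shared* transitions.

An attention layer writes a key and a value, $b^{(l)}_t=(k_t,v_t)$. Its state is the probability measure

$$
\mu_t=\frac1t\sum_{s\le t}\delta_{(R^{t-s}k_s,\;v_s)},
$$

where the orthogonal matrix $R$ is a rotary position embedding, possibly the identity.

**Views.** Let $\nu(v)=v/\sqrt{1+\|v\|^2}$. A *view* of layers $1,\dots,l$ is one of two things:

- a vector $\nu(Bh_t)$, where $B$ is a fixed matrix and $h_t$ concatenates their recurrent states;
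- the measure $\mu_t$ of one of their attention layers, with the weak topology.

**Writes.** The write is $b^{(l)}_t=f^{(l)}(\zeta^{(l)}_t,\xi^{(l)}_t)$. The argument $\zeta^{(l)}_t$ consists of $x_t$ and finitely many views of the layers below $l$ at times $t$ and $t-1$. The optional noise vectors $\xi^{(l)}_t$ are independent of each other and of the input, with one fixed law per layer.

Let $K_l$ be the closure of the set of reachable arguments. We require $f^{(l)}$ to be bounded and measurable over $K_l$. For each $\zeta\in K_l$, it must be continuous at $(\zeta,\xi)$ for almost every $\xi$. Without noise, this says that $f^{(l)}$ is continuous on $K_l$.

**Predictions.** The prediction $p_t$ is a distribution on a finite label set. It is a function of $x_t$ and finitely many views of the whole stack at time $t$, continuous on the closure of its reachable arguments.

### 3.2 What the definition covers

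RMS normalisation with $\epsilon>0$ is a constant multiple of a view. Any continuous feedforward network applied to views is an admissible write. So is softmax attention with a bounded query $q$, whose output is $\int e^{\langle q,k\rangle}v\,d\mu_t\big/\int e^{\langle q,k\rangle}d\mu_t$.

A hard tree router may choose the write if its scores stay a fixed distance from zero. It may also do so if its scores receive noise with a density, as they do during the training of Yggdrasil.

A softmax of logits $\ell_y$ that are affine in the *unnormalised* states is an admissible prediction. Each logit difference is determined by a view, and $1/\sum_{y'}e^{\ell_{y'}-\ell_y}$ extends continuously to infinite differences. If the readout matrix belongs to an expert, we record the index of that expert in extra coordinates with transition zero.

### 3.3 Sources and folds

A *source* is a finite strongly connected directed graph, possibly with loops and parallel edges. Each edge carries a token and a positive probability, and the probabilities leaving a vertex sum to one. Each vertex $q$ has a label $Y(q)$. A random walk from a fixed vertex produces vertices $q_t$ and tokens $x_t$, and the network must predict $Y(q_t)$. A strongly connected automaton reading independent tokens is a source, and so is an irreducible hidden Markov model.

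The *fold* is the smallest equivalence relation $\approx$ on vertices such that any two edges $q\to q'$ and $r\to r'$ with the same address satisfy

$$
q\approx r\iff q'\approx r'. \tag{2}
$$

We write $[q]$ for the class of $q$. This is the folding of Stallings (1983), and it is computed by merging classes until (2) holds.

Tokens may be enriched with side information, provided the resulting graph is strongly connected. For example, replacing tokens by $k$-grams lets transitions read a window of $k$ tokens.

## 4 Exact limits on state tracking

We treat random inputs first and worst-case inputs second. All proofs are in Appendix B.

### 4.1 The long-run loss

Let

$$
\mathcal L_T=\frac1T\sum_{t=1}^T\mathbb E\big[-\log p_t(Y(q_t))\big].
$$

For the stationary walk indexed by $\mathbb Z$, define

$$
H_\alpha=H\big(Y(q_0)\;\big|\;[q_0],\,x_0,x_{-1},x_{-2},\dots\big).
$$

**Theorem 1 (Long-run loss).** *Fix a source and an address map $\alpha$. Every stack addressed by $\alpha$, as defined in Section 3.1, satisfies*

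$$
\liminf_{T\to\infty}\mathcal L_T\ \ge\ H_\alpha .
$$

*For every $\varepsilon>0$, one noiseless recurrent layer addressed by $\alpha$, with finitely many reachable states and a table as its readout, achieves $\limsup_T\mathcal L_T\le H_\alpha+\varepsilon$.*

When the source is a deterministic automaton, contextual transitions make the loss arbitrarily small (Santoni, 2026, Theorem 2). For token addresses, $H_\alpha$ is then exactly the long-run value of letting context choose the transition.

The proof observes the network at a uniformly random time and passes to a stationary limit. There, each state splits into directions at infinity and a finite part. The directions obey (1) with no write, since bounded writes cannot turn them. The finite part is a function of the inputs to its layer, plus another solution with no write. Thus all memory of the remote past is carried by unforced solutions. These have constant norm, so transposed matrices run them backwards, and their law cannot separate vertices that the fold merges.

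Neither non-expansion nor the continuity requirement can be dropped. The one-hot transition matrices of an $n$-state automaton track it in one layer, and have norm at most $\sqrt n$. Dividing them by $\sqrt n$ makes them non-expanding, and an exact sign test still reads the exponentially small state.

### 4.2 Modular arithmetic

In this task (Delétang et al., 2023), residues modulo 5 alternate with the operators $+$, $-$ and $\times$. The label after a residue is the value of the expression so far, with the usual precedence. We draw residues and operators independently and uniformly.

**Corollary 2 (Chance at every depth).** *Fix $k\ge1$ and a stack as in Section 3.1 whose transitions are selected by the last $k$ tokens. Averaged over the labelled steps up to $T$, the expected probability assigned to the correct answer tends to $1/5$. The lower limit of the average log-loss on these steps is at least $\log5$.*

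Multiplication by zero merges states with different current terms. Addition merges states that split the same total differently. Together they erase the running sum from the fold. In contrast, a token layer followed by one contextual layer tracks the task exactly (Santoni, 2026).

### 4.3 Tracking on every input

A *regular task* is a labelling $Y$ of $\Sigma^*$ computed by a finite automaton. Its *syntactic monoid* $M$ identifies two words if exchanging them inside any word preserves the label. A stack tracks the task *with a margin* if, for some $\delta>0$, the correct label leads every other label in probability by $\delta$ on every nonempty word.

Call two idempotents $e,f\in M$ *adjacent* if $\{ef,fe\}=\{e,f\}$. Call them *linked* if a chain of adjacent idempotents joins them.

**Theorem 3 (Worst-case tracking).** *For a regular task, and for token-indexed stacks without noise or attention, the following are equivalent.*

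1. *A stack with bounded reachable states tracks the task with a margin.*
2. *All linked idempotents $e,f\in M$ satisfy $efe=e$.*
3. *Every irreducible real representation of $M$ is non-expanding in some Euclidean norm.*
4. *A stack of total width $|M|$, with at most $|M|$ reachable states, tracks the task with a margin.*

Condition 2 holds for groups, and for any task determined by the first and last symbols. The first-symbol and even-pairs tasks therefore need only contextual writes.

It fails for the task "has $aa$ occurred?" over $\{a,b\}$. There the idempotents $e=ba$ and $f=ab$ are both adjacent to $b$, while $efe$ contains $aa$. An unbounded counter solves this task, so the boundedness assumption in Theorem 3 is necessary.

## 5 Comparison with reported ablations

The table sets the optimal long-run loss per labelled step, for uniform tokens, beside the accuracies reported by Santoni (2026). Both ablated variants keep a token-indexed first layer, so the second row is the one that applies to them.

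| | $S_5$ | $A_5$ | Parity | Cycle | Mod. arith. |
|---|---|---|---|---|---|
| Optimal loss, all transitions shared | $\log120$ | $\log60$ | $\log2$ | $\log5$ | $\log5$ |
| Optimal loss, token addresses | 0 | 0 | 0 | 0 | $\log5$ |
| Accuracy, token-only routing | 0.896 | 1.000 | 1.000 | 1.000 | 0.260 |
| Accuracy, shared routed transitions | 1.000 | 1.000 | 1.000 | 1.000 | 0.290 |
| Accuracy, full model | 1.000 | 0.980 | 1.000 | 1.000 | 0.981 |

The fold singles out the one task on which both variants collapse. The experiments use lengths up to 256, so the agreement with our asymptotic statement is qualitative.

## 6 Conclusion

For the non-expanding stacks studied here, the rule that selects transitions determines the best long-run loss on an irreducible finite-state source. Depth, width, output experts and bounded attention do not lower it. Contextual transitions can, and on modular arithmetic they account for the whole difference between chance and exact tracking.

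**Limitations.** Theorem 1 fixes the network and lets the length grow. It gives no rate, and does not cover widths or attention scales that grow with the length. It assumes real arithmetic and the continuity conditions of Section 3.1. These exclude periodic functions of unbounded states, and noiseless routers with vanishing margins. We do not determine the worst-case class for unbounded states, and we say nothing about learning.

## A Further related work

Passing to a stationary limit is the method of Furstenberg's correspondence principle. Lemma 7 adapts a rigidity argument familiar from random ergodic theorems and Livšic theory (Kakutani, 1951; Parry and Pollicott, 1997). Lemma 6 uses the standard device of an equivariant centre for a cocycle of isometries (see Coronel et al., 2013). The vanishing influence of one token on soft attention was used by Hahn (2020).

Condition 2 of Theorem 3 describes a known class of monoids, called EDA (see Almeida and Escada, 2002). Its relation to condition 3 is in the spirit of the classical representation theory of finite semigroups (see Almeida et al., 2009), and we give a direct proof. Related idempotent obstructions occur for quantum automata (Ambainis et al., 2006). The contribution of Theorem 3 is that nonlinear writes and infinite bounded state spaces, at any depth, give exactly this class.

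## B Proofs

**Conventions.** We write $\Pi_W$ for the orthogonal projection onto a subspace $W$, and $A_t$ for $A_{\alpha(x_t)}$. The concatenated recurrent state of layers $1,\dots,l$ obeys (1) with block-diagonal transitions and bounded writes.

For a non-expanding matrix $A$, put

$$
\operatorname{Iso}(A)=\{v:\|Av\|=\|v\|\}=\ker(I-A^\top A).
$$

If $N\subseteq\operatorname{Iso}(A)$ is a subspace, then $\langle Av,An\rangle=\langle v,n\rangle$ for all $v$ and all $n\in N$. Hence

$$
\Pi_{(AN)^\perp}A=A\,\Pi_{N^\perp}. \tag{3}
$$

We use Prokhorov's theorem, the portmanteau theorem and the continuous mapping theorem for almost surely continuous maps (Billingsley, 1999). Measurability is understood up to null sets.

### B.1 Large states lie close to isometric directions

**Lemma 4.** *If $h_t=A_th_{t-1}+b_t$ is driven by a source and has bounded writes, then*

$$
\sup_t\ \mathbb E\operatorname{dist}\big(h_{t-1},\operatorname{Iso}(A_t)\big)<\infty .
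$$

*Proof.* For a path $w$, let $A_w$ be the product of its transitions. Choose a nonempty path $w_*$ for which $E=\operatorname{Iso}(A_{w_*})$ has the least dimension. Choose $\rho\in(0,1)$ bounding the norm of $A_{w_*}$ on $E^\perp$.

If a path $w$ begins with $w_*$, then $\operatorname{Iso}(A_w)\subseteq E$, with equality by minimality. So a vector of $E$ keeps its norm along any such path, and at each step it lies in the isometric subspace of the next transition. In particular, if $w_*uw_*$ is a path, then $A_{w_*u}$ maps $E$ isometrically onto $E$. By (3) it maps $E^\perp$ into $E^\perp$, with norm at most $\rho$.

Suppose steps $s+1,\dots,t-1$ contain $k$ disjoint copies of $w_*$. Splitting a vector along $E\oplus E^\perp$ at the start of the first copy gives

$$
\operatorname{dist}\big(A_{t-1}\cdots A_{s+1}v,\ \operatorname{Iso}(A_t)\big)\le\rho^k\|v\|\quad\text{for all }v .
$$

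By strong connectivity there are $m$ and $\gamma>0$ such that, from any vertex, the next $m$ steps contain $w_*$ with probability at least $\gamma$. Taking $k$ maximal, we get

$$
\mathbb E\rho^k\le\big(1-\gamma(1-\rho)\big)^{\lfloor(t-1-s)/m\rfloor}.
$$

Expand $h_{t-1}$ into its initial state and its writes, and sum this geometric bound over $s$. ∎

### B.2 The stationary limit

For each $l$, consider subspaces of the concatenated recurrent state space of layers $1,\dots,l$. Start from $\{0\}$, the row spaces of the view matrices, and the spaces $\operatorname{Iso}(A_a)$. Close this collection under intersections, orthogonal complements, and images under all $A_a$ and $A_a^\top$. The resulting family $\mathcal S_l$ is countable.

For $W\in\mathcal S_l$, put $z_t(W)=\nu(\Pi_Wh_t)$. If $W$ is the row space of $B$ and $z=z_t(W)$, then

$$
\nu(Bh_t)=\frac{Bz}{\sqrt{1-\|z\|^2+\|Bz\|^2}} .
$$

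This is continuous on the closed unit ball of $W$, because $B$ is injective on $W$.

Let $\omega_t$ consist of the edge taken at step $t$ and the noise at that step. Let $X_t$ consist of $\omega_t$, all writes, all attention measures and all the vectors $z_t(W)$. Apart from the noise, whose law is fixed, $X_t$ lies in a compact metrisable space.

Choose $U$ uniformly from $\{1,\dots,T\}$, independently of everything else, and pad non-positive times with a fixed value. The laws of $(X_{U+t})_{t\in\mathbb Z}$ are tight. Every subsequential limit as $T\to\infty$ is invariant under the shift $\theta$. Fix such a limit, and keep the same names for its coordinates. It has the following properties.

- **(P1)** The edges form the stationary walk, and the noise is independent of it and independent across steps. This follows from the Cesàro convergence of irreducible chains.
- **(P2)** The relation $b^{(l)}_t=f^{(l)}(\zeta^{(l)}_t,\xi^{(l)}_t)$ holds. Indeed $\xi^{(l)}_t$ is independent of $\zeta^{(l)}_t$ before the limit, and hence after it. By Fubini's theorem the discontinuities of $f^{(l)}$ have probability zero, so the continuous mapping theorem applies.
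- **(P3)** Each attention measure $\mu_t$ is the image of $\mu_{t-1}$ under $R\oplus I$. Before the limit, the two differ by at most $1/t$ in total variation.
- **(P4)** The vector $z_{t-1}(\operatorname{Iso}(A_t)^\perp)$ lies in the open unit ball. This follows from Lemma 4, Markov's inequality and the portmanteau theorem.
- **(P5)** Almost surely, for each $l$ and $t$, there are vectors $h^i$ and $b^i\to b_t$ such that, for all $W\in\mathcal S_l$,
$$
\nu(\Pi_Wh^i)\to z_{t-1}(W),\qquad \nu\big(\Pi_W(A_th^i+b^i)\big)\to z_t(W).
$$
This holds because the limit law is supported on the closure of the actual pairs $(X_{t-1},X_t)$.

From now on, a *stationary* process is one of the form $F_t=F_0\circ\theta^t$ on this probability space. Call it *unforced* if it is bounded and satisfies $F_t=C_{\alpha(x_t)}F_{t-1}$ for some fixed non-expanding matrices $C_a$. A stationary non-increasing sequence is almost surely constant. Hence an unforced process has constant norm, and

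$$
F_{t-1}=C_{\alpha(x_t)}^\top F_t . \tag{4}
$$

### B.3 Directions at infinity

Fix $l$. Write $\mathcal S=\mathcal S_l$, and let $d$ be the dimension of the concatenated state.

**Lemma 5.** *There are unforced processes $u^1,\dots,u^d$ and a stationary $\mathbb R^d$-valued process $g$ such that every $z_t(W)$ is a Borel function of $(u^1_t,\dots,u^d_t,g_t)$. Moreover,*

$$
g_t=A_tg_{t-1}+\Pi_{N_t^\perp}b_t,
$$

*where $N_t$ is the smallest member of $\mathcal S$ containing $u^1_t,\dots,u^d_t$.*

*Proof.* *Step 1 (construction).* Put $N^0_t=\{0\}$. Given $N^j_t$, let $u^{j+1}_t=z_t((N^j_t)^\perp)$ if this vector has norm one, and let $u^{j+1}_t=0$ otherwise. Let $N^{j+1}_t$ be the smallest member of $\mathcal S$ containing $N^j_t$ and $u^{j+1}_t$.

The dimension increases until the inspected vector has norm less than one. With $N_t=N^d_t$, we may therefore define $g_t=\nu^{-1}(z_t(N_t^\perp))$. All these objects are Borel functions of $X_t$, since $\mathcal S$ is countable.

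*Step 2 (dynamics).* Write $A=A_t$ and $E=\operatorname{Iso}(A)$. We prove by induction on $j$ that $N^j_{t-1}\subseteq E$ and $N^j_t=AN^j_{t-1}$, and along the way that $u^{j+1}_t=Au^{j+1}_{t-1}$.

Assume the first two statements for $j$, and put $N=N^j_{t-1}$. Take the sequence from (P5) and set $y^i=\Pi_{N^\perp}h^i$. By (3),

$$
\Pi_{(AN)^\perp}(Ah^i+b^i)=Ay^i+\Pi_{(AN)^\perp}b^i . \tag{5}
$$

If $u^{j+1}_{t-1}=0$, then $y^i$ converges. So does (5), and $u^{j+1}_t=0$.

Otherwise $\|y^i\|\to\infty$, with limiting direction $u=u^{j+1}_{t-1}$. Since $N\subseteq E$, we have $\Pi_{E^\perp}y^i=\Pi_{E^\perp}h^i$, which is bounded by (P4). Thus $u\in E$, and (5) tends to infinity with direction $Au$. Hence $u^{j+1}_t=Au$.

In both cases $N^{j+1}_{t-1}\subseteq E$, because $E\in\mathcal S$. The maps $A$ and $A^\top$ induce inverse, inclusion-preserving bijections between the members of $\mathcal S$ inside $E$ and those inside $AE$. Therefore $N^{j+1}_t=AN^{j+1}_{t-1}$. Taking the limit in (5) with $j=d$ gives the recurrence for $g$.

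*Step 3 (recovering the views).* Let $W\in\mathcal S$. We evaluate $z_t(W)$ along a sequence from (P5). If $W\perp N_t$, then $z_t(W)=\nu(\Pi_Wg_t)$.

Otherwise, take the $j$ for which $W$ is orthogonal to $N^j_t$ but not to $N^{j+1}_t$. Then $\Pi_Wu^{j+1}_t\ne0$, since otherwise $W^\perp\in\mathcal S$ would contain $N^{j+1}_t$. So $z_t(W)$ is the unit vector in the direction of $\Pi_Wu^{j+1}_t$. ∎

### B.4 Removing the writes

For a countable family $F$ of unforced processes, let $\mathcal G_t$ be generated by the tokens, the noise and the values of $F$ at times up to $t$. Call a process *$F$-adapted* if its value at time $t$ is $\mathcal G_t$-measurable.

**Lemma 6.** *Let $g$ and $w$ be stationary, with $g_t=A_tg_{t-1}+w_t$, and let $w$ be $F$-adapted. After one unforced process is added to $F$, the process $g$ is $F$-adapted.*

*Proof.* *Step 1 (conditional laws move isometrically).* Let $\mathcal G=\bigvee_t\mathcal G_t$, which is shift-invariant, and let $\kappa_t$ be the conditional law of $g_t$ given $\mathcal G$. Then $\kappa_t$ is the image of $\kappa_{t-1}$ under $v\mapsto A_tv+w_t$. The sequence

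$$
\iint\arctan\|v-v'\|\,d\kappa_t(v)\,d\kappa_t(v')
$$

is stationary and non-increasing, hence constant. So the map preserves the distance between almost every pair of points, and by continuity between all points of the support of $\kappa_{t-1}$. As $\operatorname{Iso}(A_t)$ is a subspace, the map is an isometry on the affine hull of that support.

*Step 2 (a centre).* For a probability measure $\kappa$, consider

$$
\Phi_\kappa(c)=\int\Big(\sqrt{1+\|v-c\|^2}-\sqrt{1+\|v\|^2}\Big)\,d\kappa(v).
$$

The integrand is at most $\|c\|$ in absolute value, so no moment assumption is needed. The function is strictly convex, and $\Phi_\kappa(c)/\|c\|\to1$ as $\|c\|\to\infty$. It therefore has a unique minimiser $c(\kappa)$, which is measurable in $\kappa$.

The minimiser lies in the affine hull of the support, since projecting onto that hull shortens all the distances involved. The differences $\Phi_\kappa(c)-\Phi_\kappa(c')$ are preserved by isometries. Step 1 thus gives $c(\kappa_t)=A_tc(\kappa_{t-1})+w_t$.

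The stationary process $D_t=g_t-c(\kappa_t)$ satisfies $D_t=A_tD_{t-1}$, so its norm is constant. Hence $\nu(D_t)$ is unforced. Add it to $F$. Now $g_0$ is measurable with respect to the enlarged $\mathcal G$.

*Step 3 (causality).* Given $\varepsilon>0$, there is an $n$ such that, with probability at least $1-\varepsilon$, the vector $g_0$ is within $\varepsilon$ of a $\mathcal G_n$-measurable vector. By stationarity, $g_{-n}$ has an equally good $\mathcal G_0$-measurable approximation. Run the recurrence from that approximation up to time $0$. All its coefficients are $\mathcal G_0$-measurable, and the error does not grow. Letting $\varepsilon\to0$ shows that $g_0$ is $\mathcal G_0$-measurable. ∎

### B.5 Unforced processes see only the fold

**Lemma 7.** *For any countable family $F$ of unforced processes, $F_0$ is conditionally independent of $\omega=(\omega_t)_{t\in\mathbb Z}$ given $[q_0]$.*

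*Proof.* A finite subfamily is a single unforced process with block-diagonal matrices, so it suffices to treat one process. Fix $k\ge1$, and put

$$
m_t=\mathbb E[F_t^{\otimes k}\mid\omega],\qquad \widetilde C_t=C_{\alpha(x_t)}^{\otimes k}.
$$

The matrices $\widetilde C_t$ are non-expanding. By the recurrence and (4),

$$
m_t=\widetilde C_tm_{t-1},\qquad m_{t-1}=\widetilde C_t^\top m_t . \tag{6}
$$

Given $\varepsilon>0$, choose $n$ such that each $m_t$ is within $\varepsilon$ in $L^2$ of a function of $\omega_{t-n},\dots,\omega_{t+n}$. Transport the approximation of $m_{-n}$ forwards by (6). This approximates $m_0$ within $\varepsilon$ by a function of $\omega_{\le0}$. Transporting the approximation of $m_{n+1}$ backwards does the same with a function of $\omega_{\ge1}$.

So $m_0$ is measurable with respect to both the past and the future. By (P1), these are conditionally independent given $q_0$. Therefore $m_0=m(q_0)$ for some function $m$ on the vertices.

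Every edge has positive probability. For each edge $q\to q'$ with address $a$, equation (6) gives

$$
m(q')=C_a^{\otimes k}m(q),\qquad m(q)=(C_a^{\otimes k})^\top m(q').
$$

The equivalence relation $m(q)=m(r)$ thus satisfies (2), and $m$ is constant on the classes of the fold. All conditional moments of $F_0$ given $\omega$ depend only on $[q_0]$. Since $F_0$ is bounded, these moments determine its conditional law. ∎

### B.6 The long-run loss

**Proposition 8.** *In every stationary limit, the prediction $p_0$ is conditionally independent of $q_0$ given $[q_0]$ and $x_{\le0}$.*

*Proof.* We build a countable unforced family $F$ to which all writes and views are adapted, one layer at a time. Suppose this is done below layer $l$. By (P2), the writes of layers $1,\dots,l$ are adapted.

If layer $l$ is recurrent, add the processes $u^j$ of Lemma 5. The term $\Pi_{N_t^\perp}b_t$ is then adapted. Lemma 6 makes $g$ adapted, and with it all the views.

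If layer $l$ is an attention layer, add the moment tensors of $\mu_t$. They determine $\mu_t$, and by (P3) they are unforced, with matrices $(R\oplus I)^{\otimes k}$.

By (4), the final prediction $p_0$ is a function of $x_{\le0}$, $\xi_{\le0}$ and $F_0$. Lemma 7 and the independence of the noise give

$$
\operatorname{Law}\big(q_0\mid[q_0],x_{\le0},\xi_{\le0},F_0\big)=\operatorname{Law}\big(q_0\mid[q_0],x_{\le0}\big).\qquad∎
$$

*Proof of Theorem 1.* *Lower bound.* Take a stationary limit along a sequence on which $\mathcal L_T$ tends to its lower limit. The log-loss is non-negative and lower semicontinuous, so

$$
\liminf_T\mathcal L_T\ge\mathbb E[-\log p_0(Y(q_0))].
$$

By Gibbs' inequality, the right side is at least $H(Y(q_0)\mid p_0,[q_0],x_{\le0})$. By Proposition 8, this entropy equals $H_\alpha$.

*Upper bound.* By (2), each address acts on the classes of the fold as a partial injection. Extend it to a permutation. The corresponding permutation matrices maintain a one-hot code of $[q_t]$. A further block, with a shared shift matrix and a one-hot write, stores the last $k$ tokens. The resulting transitions are non-expanding.

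Let the readout be the stationary conditional law of the label given these data, mixed with weight $\eta$ of the uniform law. Use the uniform law until the window is full. Cesàro convergence gives

$$
\limsup_T\mathcal L_T\le H\big(Y(q_0)\mid[q_0],x_{-k+1},\dots,x_0\big)-\log(1-\eta).
$$

By martingale convergence, the entropy tends to $H_\alpha$ as $k\to\infty$. Choose $k$ large and $\eta$ small. ∎

### B.7 The benchmark tasks

*Proof of Corollary 2.* *Source.* A state consists of a pair $(a,u)\in\mathbb Z_5^2$ and a bit recording whether a residue was just read. Here $a$ is the sum of the finished terms and $u$ is the current product. The start state is $(0,1)$, awaiting a residue.

A residue $r$ sends $(a,u)$ to $(a,ur)$. The operators $\pm$ send it to $(a+u,\pm1)$, and $\times$ keeps it. The label after a residue is $a+u$, and the other states receive the dummy label $0$.

The word $a+u$ leads from the start to $(a,u)$. From there, the three tokens $+,\,r,\,+$ with $r=-a-u$ lead back to the start. So the graph is strongly connected.

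Append to each state any window $\sigma$ of $k-1$ tokens that can precede it, and use $k$-grams as tokens and addresses. The graph remains strongly connected. Padding at the beginning of the input affects only the first $k-1$ steps. The arguments above use nothing about those steps except that they produce bounded states.

*Fold.* Let $\sigma$ be the last $k-1$ tokens of $\cdots\times1\times1$. Every $(a,u,\sigma)$ occurs after a residue. Reading $\times0$ sends $(0,0,\sigma)$ and $(0,1,\sigma)$ to the same state, through the same addresses. Reading $+$ does the same for $(0,1,\sigma)$ and $(1,0,\sigma)$. By (2),

$$
(0,0,\sigma)\approx(0,1,\sigma)\approx(1,0,\sigma).
$$

Let $\tau$ add one to $a$. It is an automorphism of the graph that preserves tokens and probabilities. We have just found a vertex with $\tau q\approx q$. Applying (2) along paths from that vertex gives $\tau q\approx q$ for every $q$.

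*Conclusion.* The map $\tau$ preserves the stationary law, the tokens and $[q_0]$, and adds one to the label at labelled steps. At those steps the label is therefore uniform given $[q_0]$ and $x_{\le0}$. By Proposition 8, it remains uniform given $p_0$. Conditioned on a labelled step, every stationary limit has $\mathbb E\,p_0(Y(q_0))=1/5$ and expected log-loss at least $\log5$. Both claims follow. ∎

*Group tasks.* Tokens act as permutations, so for token addresses the fold is equality and $H_\alpha=0$. With a single address, the loop given by the identity token forces neighbouring vertices into the same class, so the fold has one class. Translation on the opposite side of the group preserves all tokens. The label is therefore uniform given the past, which gives the remaining entries in Section 5.

### B.8 Worst-case tracking

Let $\varphi:\Sigma^*\to M$ be the syntactic morphism. Condition 4 of Theorem 3 trivially implies condition 1. We prove the other three implications of the cycle.

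*Proof of 1 ⇒ 2.* Add a bottom layer with transition zero that stores the current token. Let $\mathcal X$ be the closure of the reachable states of the stack, which is compact. Tokens act continuously on $\mathcal X$. By the margin, the label extends to a locally constant function on $\mathcal X$. The initial state $y_0$ is isolated, and we give it the label of the empty word.

*Step 1 (linked idempotents share a projection).* Let $A_w$ be the product of the block-diagonal transitions along a word $w$. The closure $S$ of the pairs $(\varphi(w),A_w^\top)$ is a compact monoid. The closure of the powers of any element of $S$ contains an idempotent. An idempotent non-expanding matrix is an orthogonal projection, by (3) applied to its range.

Fix a class of linked idempotents of $M$. Among the idempotents $(e,P)\in S$ with $e$ in this class, choose one with $P$ of least rank. Let $f$ be adjacent to $e$, and take any $(f,B)\in S$.

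- If $ef=f$, the powers of $(e,P)(f,B)$ yield an idempotent $(f,P')$ with $PP'=P'$.
- If $fe=f$, the powers of $(f,B)(e,P)$ yield one with $P'P=P'$.

In either case the range of $P'$ lies in that of $P$, so $P'=P$ by minimality. Following chains, we get $(f,P)\in S$ for every $f$ in the class.

*Step 2 (limits of words).* Let $\beta\Sigma^*$ be the space of ultrafilters on $\Sigma^*$, with the product $\mathsf p\mathsf q=\lim_{w\to\mathsf q}\lim_{v\to\mathsf p}vw$. It is a compact semigroup in which multiplication is continuous in one variable. By the Ellis–Numakura lemma, each of its nonempty closed subsemigroups contains an idempotent (Hindman and Strauss, 2012).

This semigroup acts on $\mathcal X$ by $y\mathsf p=\lim_{w\to\mathsf p}yw$, where $yw$ is the state reached from $y$ by reading $w$. Taking limits also gives a continuous homomorphism from $\beta\Sigma^*$ onto $S$.

Let $e,f$ be any two members of the class. Choose an idempotent $\mathsf p$ mapping to $(e,P)$, and any $\mathsf q$ mapping to $(f,P)$. Then $\mathsf u=\mathsf p\mathsf q\mathsf p$ maps to $(efe,P)$ and satisfies $\mathsf u\mathsf p=\mathsf u$.

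*Step 3 (bounded writes cancel).* We claim that $y\mathsf p=y$ implies $y\mathsf u=y$. Suppose $\mathsf u$ fixes the layers of $y$ below $l$, and let $h$ be layer $l$ of $y$.

The writes of layer $l$ depend only on the tokens and the lower layers. On states with these lower layers, $\mathsf u$ and $\mathsf p$ therefore act on layer $l$ as $v\mapsto Pv+c$ and $v\mapsto Pv+c'$, for fixed vectors $c$ and $c'$.

Layer $l$ of $y\mathsf u^k$ is $Ph+c+(k-1)Pc$. Boundedness forces $Pc=0$. Since $\mathsf u=\mathsf u\mathsf p$, layer $l$ of $y\mathsf u$ is

$$
P(Ph+c)+c'=Ph+c'=h .
$$

Induction on $l$ proves the claim.

*Step 4 (labels).* For words $v$ and $w$, apply the claim to $y=y_0v\mathsf p$. The states $yw$ and $y\mathsf uw$ coincide. By continuity, their labels are those of $\varphi(v)e\varphi(w)$ and $\varphi(v)efe\varphi(w)$. As $M$ is syntactic, $efe=e$. ∎

*Proof of 2 ⇒ 3.* *Step 1 (quotients inherit condition 2).* Fix a linked class in a quotient of $M$. Among the idempotents of $M$ that map into it, choose $\tilde e$, with image $e$, so that $|M\tilde eM|$ is least. Let $f$ be adjacent to $e$, say with $ef=f$, and let $s$ be a preimage of $f$.

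An idempotent power $\tilde f$ of $\tilde es$ maps to $f$ and satisfies $\tilde e\tilde f=\tilde f$. By minimality, $M\tilde fM=M\tilde eM$. In a finite monoid these two facts imply $\tilde fM=\tilde eM$, the standard stability property. Hence $\tilde f\tilde e=\tilde e$, and the two lifts are adjacent. The case $fe=f$ is symmetric. So the whole class lifts to linked idempotents, and $efe=e$ holds in the quotient.

*Step 2 (elements of least rank).* Let $\mathcal N$ be the image of an irreducible representation on $V$, and let $J$ be its set of elements of least positive rank. Below, "image" and "kernel" refer to elements of $J$.

A product with a factor in $J$ is zero or lies in $J$. So each image is either contained in a given kernel or complementary to it. By irreducibility the images span $V$, and for any $s,t\in J$ there is $u\in\mathcal N$ with $sut\ne0$.

The element $sut$ has the image of $s$ and the kernel of $t$. If these are complementary, a power of $sut$ is the projection onto that image along that kernel. The elements $su$ and $ut$ show that every image has a complementary kernel, and that every kernel has a complementary image.

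*Step 3 (complements are unique).* Let $e,f\in J$ project onto the same image along kernels $K$ and $K'$. They are adjacent. Let $W$ be any image.

If $W$ is complementary to $K$, the projection $g$ onto $W$ along $K$ is adjacent to $e$, so $gfg=g$. Then $fg$ is a nonzero idempotent with the image and kernel of $e$. Thus $fg=e=eg$, and $e$ and $f$ agree on $W$. The same holds if $W$ is complementary to $K'$. In the remaining case both vanish on $W$.

Since the images span $V$, we get $e=f$. Applying this argument to the transposed monoid shows that each kernel also has only one complementary image.

*Step 4 (the norm).* The images $W_i$ and kernels $K_i$ are now paired, with $W_j\subseteq K_i$ for $j\ne i$. So $V=\bigoplus_iW_i$, with projections $e_i\in J$.

Each $s\in\mathcal N$ sends $W_i$ to zero or onto some $W_j$. At most one $W_i$ is sent onto a given $W_j$, because $e_js$ vanishes on all but at most one summand. Define

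$$
\|v\|_*^2=\sum_{t\in J}\|tv\|^2 .
$$

Each $t\in J$ is nonzero on exactly one summand, so the $W_i$ are orthogonal in this Euclidean norm. If $sW_i=W_j$, then $t\mapsto tse_i$ injects the elements of $J$ with kernel $K_j$ into those with kernel $K_i$. Hence $\|sv\|_*\le\|v\|_*$ on $W_i$, and by orthogonality on all of $V$. ∎

*Proof of 3 ⇒ 4.* Let token $x$ act on $\mathbb R^M$ by sending the basis vector of $m$ to that of $m\varphi(x)$. A composition series puts these matrices in block lower triangular form, with irreducible diagonal blocks. The transposes of the diagonal blocks are irreducible representations of $M$. By condition 3 and duality, we may choose bases in which every diagonal block is non-expanding.

Give each block its own layer, with update

$$
h^{(l)}_t=A^{ll}_{x_t}h^{(l)}_{t-1}+\sum_{j<l}A^{lj}_{x_t}h^{(j)}_{t-1}.
$$

Start from the vector representing the identity of $M$. The stack has total width $|M|$ and at most $|M|$ reachable states, and its state determines $\varphi(x_1\cdots x_t)$. The view with $B=I$ is injective, and every function on a finite set is continuous. So the displayed writes are admissible, as is the prediction that puts all its mass on the correct label. ∎
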